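\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Sharp worst-case variance of block shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurements on disjoint blocks of qubits are simple to implement, but their worst-case cost grows with the number of blocks. For $n$ qubits in blocks of size $k$, Cho and Kim proved the variance bound $3^{n/k}\|O\|_2^2$ for the standard shadow estimator and showed that it is tight for that estimator. Here, we lower the base of the exponential and determine its optimal value. An unbiased estimator that processes the blocks in sequence achieves base $5/2$ on the same Clifford data. With Haar-random blocks, it achieves an explicit base $\kappa\approx1.603$, and circuits of depth $\mathcal O(k)$ achieve $\kappa+o(1)$ as $k$ grows. When $k2^k=\Omega(n)$, the factor $\kappa^{n/k}$ is optimal up to a constant among nonadaptive, target-independent measurements that are separable across the blocks. This holds for all unbiased estimators, and for arbitrary estimators at high precision. For single-qubit measurements in the same model, we show that the sample complexity of fidelity estimation is $\Theta((3/2)^n/\epsilon^2)$ for every $\epsilon\le1/12$.
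\end{abstract}

\section{Introduction}
Quantum processors can prepare states whose density matrices are far too large to write down. To learn from such a state, one must turn a limited number of measurement outcomes into estimates of physical quantities, and these quantities are often chosen only after the experiment.

Classical shadows~\cite{HKP} serve this purpose. A single set of randomized measurements is stored and later used to predict many observables. With global Clifford measurements, the variance for an observable $O$ is at most $3\|O\|_2^2$, where $\|\cdot\|_p$ is the Schatten $p$-norm. In particular, the cost of fidelity estimation does not depend on the number of qubits $n$.

Several variants use simpler circuits, including shallow brickwork circuits~\cite{Bertoni,HuChoiYou}. Cho and Kim~\cite{ChoKim} analyzed block shadows, in which independent Clifford gates act on disjoint blocks of $k$ qubits. For $k2^k=\Omega(n)$, they recovered the global Clifford scaling on typical states. In the worst case they obtained the factor $3^{n/k}$, which their estimator attains on block-product states. This leaves open how much of that factor is due to the measurement and how much to the estimator.

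\subsection{Contributions and scope}
We construct an unbiased estimator that reconstructs each block in a way that depends on the observable and on the outcomes of the preceding blocks. Only the classical post-processing is sequential, and no knowledge of the state is used. The construction shows that the best worst-case second moment is exactly multiplicative over blocks. We then analyze one block. The base $3$ drops to $5/2$ for Clifford blocks, to $\kappa\approx1.603$ for Haar-random blocks, and to $3/2$ for Haar-random single-qubit measurements (Theorem~\ref{thm:upper}). A lower bound for all nonadaptive block-separable measurements shows that $\kappa$ is optimal for large blocks and that $3/2$ is optimal for single qubits (Theorem~\ref{thm:lower}). The single-shot purity bound of Ref.~\cite{ChoKim} improves in the same way (Theorem~\ref{thm:purity}).

All results are worst-case statements for noiseless measurements. Two gaps remain. For Clifford blocks, we only place the optimal base in $[1+1/\sqrt2,\,5/2]$. For large blocks at constant accuracy, with biased estimators allowed, we only place it in $[3/2,\,\kappa]$.

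\subsection{Related work}
The closest result is the $3^{n/k}$ bound of Ref.~\cite{ChoKim}, and we borrow from its proof the idea of conditioning on one block at a time. If a second, staggered layer of blocks is available, the exponential factor disappears. This was shown for a slightly biased estimator in Ref.~\cite{SHH} and for an unbiased one in Ref.~\cite{ChoOhKim}. Those circuits entangle neighboring blocks and have much lower worst-case variance than any protocol considered here. Our question is what can be achieved when the blocks stay disconnected.

For single-qubit measurements, direct fidelity estimation uses $\mathcal O(2^n/\epsilon^2)$ copies~\cite{FlammiaLiu}. Acharya et al.~\cite{Acharya} reduced this to $o(2^{0.9675n})/\epsilon^2$ with random Pauli bases, and Ref.~\cite{Senge} reports $\mathcal O(2^{0.7716n}/\epsilon^2)$. We use uniformly random measurement axes and obtain the exponent $\log_2(3/2)<0.585$. Exponential lower bounds are known for nonadaptive single-qubit certification~\cite{GHO}, and Ref.~\cite{Senge} reports one for Pauli measurements of a cat state. Those bounds allow the bases to depend on the target. Ours assumes that they do not, and it gives the sharp base. Adaptive, target-dependent measurements form a stronger model, in which certification is efficient~\cite{GHO}.

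It is well known that an overcomplete measurement admits many unbiased estimators. The best one for a known state is given by a state-dependent dual frame~\cite{DArianoPerinotti,ZhuOver,Innocenti}, and product approximations to this frame have been developed for many qubits~\cite{Fischer,Korhonen}. Caprotti, Morris, and Daki\'c~\cite{Caprotti} treat the best state-independent estimator of an observable as a convex minimax problem. Each step of our estimator solves a problem of this kind on one block. The relation between shadow estimation and Fisher information is developed in Refs.~\cite{ChenGongZhou,YangXiaoZhu}. Our contributions are the sequential composition of the single-block steps, the bounds on the single-block constants, and the matching lower bound.

\section{Classical shadow}\label{sec:shadow}
In one experiment, a unitary $U\sim\mathbb U$ is applied to the state $\rho$, and a bit string $b$ is read out. We write $\phi=U^\dagger\proj bU$. A real function $\hat o$ of the record $(U,b)$ is \emph{unbiased} for a Hermitian observable $O$ if $\E_\rho[\hat o]=\Tr(O\rho)$ for all states $\rho$. Since $\hat o$ is evaluated after the experiment, it may depend on $O$ in any way. If $L$ observables have unbiased estimators with second moments at most $B$, then median-of-means estimation~\cite{HKP} predicts all of them within error $\epsilon$, with failure probability $\delta$, from the same $T=\mathcal O(B\log(L/\delta)/\epsilon^2)$ records. We therefore study
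\begin{equation}
\Gamma(\mathbb U)=\sup_{\|O\|_2=1}\ \inf_{\hat o\text{ unbiased}}\ \sup_\rho\ \E_\rho[\hat o^2].
\end{equation}

Throughout, $k$ divides $n$, and we set $m=n/k$, $d=2^k$, and $D=2^n$. A block shadow uses $\mathbb U=\mathbb V^{\otimes m}$ for a $k$-qubit ensemble $\mathbb V$, so that $\phi=\phi_1\otimes\cdots\otimes\phi_m$. We consider the Clifford group $\Cl(k)$, the Haar ensemble $\Haar(k)$, and an intermediate ensemble $\Cl_j(k)$ with $1\le j\le k$. The last consists of a uniform $k$-qubit Clifford gate followed by an independent Haar-random gate on the first $j$ qubits. On a line, it has depth $\mathcal O(k+4^j)$~\cite{BravyiMaslov,Shende}. All three are unitary $3$-designs~\cite{Webb,Zhu3}, and they share the standard snapshot
\begin{equation}\label{eq:standard}
\hat\rho=\bigotimes_{i=1}^m\bigl((d+1)\phi_i-I\bigr).
\end{equation}
The bound of Ref.~\cite{ChoKim} reads $\E_\rho[\Tr(O\hat\rho)^2]\le3^{n/k}\|O\|_2^2$.

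\section{Block shadow with sequential post-processing}\label{sec:block}
The optimal base is defined by a one-dimensional maximization:
\begin{equation}\label{eq:kappa}
\kappa=\max_{0<\lambda<1}\frac{\lambda^2J(\lambda)}{J(\lambda)-1}\approx1.603,
\qquad
J(\lambda)=\int_0^\infty\frac{e^{-t}\,\mathrm dt}{1-\lambda+\lambda t}.
\end{equation}
Its elementary properties are collected in Appendix~\ref{app:kappa}.

\begin{theorem}\label{thm:upper}
For every Hermitian $O$, the block shadow $\mathbb V^{\otimes n/k}$ admits an unbiased estimator $\hat o$ such that, for every state $\rho$,
\begin{equation}\label{eq:main}
\E_\rho[\hat o^2]\le2\,\beta^{n/k}\|O\|_2^2,
\qquad
\beta=\begin{cases}
5/2,&\mathbb V=\Cl(k),\\
\kappa\,(1+2^{1-j}),&\mathbb V=\Cl_j(k),\\
\kappa,&\mathbb V=\Haar(k),\\
3/2,&\mathbb V=\Haar(1).
\end{cases}
\end{equation}
\end{theorem}

The first line applies to the data of Ref.~\cite{ChoKim} with no change to the experiment. For $k2^k=\Omega(n)$, it lowers the worst-case variance by a factor $\Omega((6/5)^{n/k})$. In the second line, the choice $j=\lceil\frac12\log_2k\rceil$ for $k\ge2$ keeps the depth at $\mathcal O(k)$ and gives $\beta\le\kappa(1+2/\sqrt k)$.

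To describe the estimator, we first consider one block. Let $\E_0$ denote the average over $\phi$ for a maximally mixed input, and write $A[\phi]=d\Tr(A\phi)$. For an input $\sigma$, the record has density $\sigma[\phi]$ relative to this distribution. Define
\begin{equation}\label{eq:fisher}
F_\sigma(X)=\E_0\!\left[\frac{X[\phi]^2}{\sigma[\phi]}\right],
\qquad
\gamma(\mathbb V)=\sup_{\sigma,X}\frac{\|X\|_2^2}{F_\sigma(X)},
\end{equation}
where $\sigma$ is a full-rank state and $X\ne0$ is Hermitian. For traceless $X$, $F_\sigma(X)$ is the classical Fisher information in the direction $X$, but we allow any trace. Let $\mathcal F_\sigma$ be the self-adjoint map on Hermitian matrices with $\Tr(X\mathcal F_\sigma(X))=F_\sigma(X)$. It is invertible whenever the measurement is informationally complete. The dual frame adapted to $\sigma$ is~\cite{DArianoPerinotti,ZhuOver}
\begin{equation}
Y_\sigma(\phi)=\frac{\mathcal F_\sigma^{-1}(\phi)}{\Tr(\sigma\phi)}.
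\end{equation}
The choice $\sigma=I/d$ gives the factors in Eq.~\eqref{eq:standard}.

Fix $0<\eta<1$ and set $O_0=O$. For $i=1,\dots,m$, the operator $O_{i-1}$ acts on blocks $i,\dots,m$, and we proceed as follows.
\begin{enumerate}
\item Expand $O_{i-1}=\sum_sA_s\otimes B_s$, where $A_s$ acts on block $i$ and $\{B_s\}$ is an orthonormal Hermitian basis on the remaining blocks.
\item Among the states $\sigma\ge\eta I/d$, let $\sigma_i$ maximize $\Phi(\sigma)=\sum_s\Tr(A_s\mathcal F_\sigma^{-1}(A_s))$.
\item Set $O_i=\sum_s\Tr(A_sY_{\sigma_i}(\phi_i))\,B_s$.
\end{enumerate}
The estimate is the scalar $\hat o=O_m$. Thus, each block is reconstructed as if its state were the least favorable one for the current observable. For a matrix product operator in canonical form, this requires one sweep and $m$ concave maximizations over $d\times d$ density matrices. We do not analyze the cost of these maximizations.

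Theorem~\ref{thm:upper} follows from the next two facts by taking $\eta=1/(2m)$, for which $(1-\eta)^{-m}\le2$.

\begin{fact}\label{fact:product}
For every informationally complete $\mathbb V$, the sequential estimator is unbiased and satisfies
\begin{equation}\label{eq:sequential}
\E_\rho[\hat o^2]\le\left(\frac{\gamma(\mathbb V)}{1-\eta}\right)^m\|O\|_2^2
\end{equation}
for all $\rho$. Moreover, $\Gamma(\mathbb V^{\otimes m})=\gamma(\mathbb V)^m$ (Appendix~\ref{app:product}).
\end{fact}

\begin{fact}\label{fact:constants}
There is an absolute constant $C$ such that, with $\kappa_k=\kappa/(1+C/(2^k-1))$,
\begin{align}
\kappa_k\le\gamma(\Haar(k))&\le\kappa,
&\gamma(\Haar(1))&=3/2,\\
1+1/\sqrt2\le\gamma(\Cl(k))&\le5/2,
&\gamma(\Cl_j(k))&\le\kappa\,(1+2^{1-j})
\end{align}
(Appendices~\ref{app:haar}--\ref{app:doped}).
\end{fact}

Since $\kappa<1+1/\sqrt2\approx1.707$, Clifford blocks are exponentially worse than Haar-random blocks under optimal unbiased post-processing. The standard estimator cannot detect this difference, because its variance involves only three moments of the ensemble.

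\section{Limits of block measurements}\label{sec:lower}
We next ask whether a different measurement could do better. Call a protocol \emph{nonadaptive and block-separable} if it measures each of $T$ copies with a finite POVM whose effects are separable across the $m$ blocks. The POVMs may depend on a shared random seed with any distribution, but not on the target or on outcomes from other copies. This class contains block shadows with any gates, with or without reuse of bases. It also allows ancillas inside each block and classical feed-forward between blocks of the same copy. The estimate may be any function of the data and the target.

\begin{theorem}\label{thm:lower}
Consider a nonadaptive block-separable protocol that estimates $\bra\Psi\rho\ket\Psi$ for every state $\rho$ and every pure target $\ket\Psi$. For an integer $0\le\ell\le m-1$, put $B_\ell=(3/2)^{m-\ell}\kappa_k^\ell$.
\begin{enumerate}
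\item[(a)] If the estimate is always unbiased, its variance is at least $B_\ell/(4T)$ for some $\rho$ and $\Psi$.
\item[(b)] If, for every $\rho$ and $\Psi$, the error is at most $\epsilon\le2^{-\ell}/12$ with probability at least $2/3$, then $T\ge B_\ell/(162\epsilon^2)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:lower}. For $k2^k=\Omega(n)$, we have $B_{m-1}=\Theta(\kappa^{n/k})$. The optimal worst-case variance of unbiased fidelity estimation in this class is therefore $\Theta(\kappa^{n/k}/T)$. With arbitrary estimators, the optimal number of experiments is
\begin{equation}
T=\Theta(\kappa^{n/k}/\epsilon^2)\qquad\text{for }\epsilon\le2^{-n/k}/6.
\end{equation}
Taking $\ell=0$ instead gives $T=\Omega((3/2)^{n/k}/\epsilon^2)$ for every $k$ and every $\epsilon\le1/12$. For single-qubit measurements, this matches Theorem~\ref{thm:upper}:
\begin{equation}
T=\Theta((3/2)^n/\epsilon^2)\qquad\text{for }k=1,\ \epsilon\le1/12.
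\end{equation}

\section{Purity estimation}
For $k2^k=\Omega(n)$, Ref.~\cite{ChoKim} estimates $\Tr(\rho^2)$ from $\mathcal O(\max\{3^{n/k}/\epsilon^2,2^n/\epsilon\})$ single-shot records. The first term comes from estimating the observable $O=\rho$, which is unknown. We apply Theorem~\ref{thm:upper} to a preliminary estimate of $\rho$ and correct the remainder with standard snapshots (Appendix~\ref{app:purity}).

\begin{theorem}\label{thm:purity}
Let $k2^k=\Omega(n)$, and let $\mathbb V$ and $\beta$ be as in Eq.~\eqref{eq:main}. For every $\rho$ and $0<\epsilon<1$, the purity can be estimated within error $\epsilon$, with probability at least $2/3$, from
\begin{equation}
T=\mathcal O\bigl(\max\{\beta^{n/k}/\epsilon^2,\ 2^n/\epsilon\}\bigr)
\end{equation}
single-shot records of $\mathbb V^{\otimes n/k}$.
\end{theorem}

For $\beta<3$, this improves the earlier bound in the high-precision range $\epsilon\ll3^{n/k}/2^n$, where the first term of that bound dominates.

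\section{Discussion}
The worst-case cost of a block shadow is governed by one single-block quantity, the smallest eigenvalue of $\mathcal F_\sigma$ over all states $\sigma$. For large blocks, the best possible base is $\kappa$. Since $\kappa<\sqrt3$, the factor $3^{n/k}$ is reduced by more than a square root, while an exponential dependence on $n/k$ remains unavoidable in this model.

It would be useful to determine $\gamma(\Cl(k))$ exactly and to decide whether biased estimators reach base $3/2$ at constant accuracy for every block size. Another direction is to compute the single-block constant for noisy gates and to test the sequential estimator on hardware data.

\appendix
\section{Preliminaries}
For a vector $g\in\mathbb C^d$, we write $A(g)=g^\dagger Ag$ and $\widetilde A(g)=A(g)-\Tr A$. The operator $U_\pi$ permutes tensor factors, and $\Pi_p$ projects onto the symmetric subspace of $p$ copies. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Singular states may then be included in the supremum in Eq.~\eqref{eq:fisher}, because $F_{(1-\eta)\sigma+\eta I/d}\le F_\sigma/(1-\eta)$ for all $0<\eta<1$.

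\subsection{Rescaled vectors and Gaussian moments}
Suppose that $gg^\dagger$ is distributed as $R\phi$, where $\phi$ follows $\E_0$ and $R\ge0$ is independent of $\phi$ with $\E R=d$. By homogeneity,
\begin{equation}\label{eq:rescale}
F_\sigma(X)=\E\bigl[X(g)^2/\sigma(g)\bigr].
\end{equation}
For $\Haar(k)$, we can take a standard complex Gaussian vector $g$. The squared moduli of its entries are independent exponential variables of mean one, and the phases are independent and uniform. Its moments are $\E[(gg^\dagger)^{\otimes p}]=p!\,\Pi_p$. For Hermitian $A,X$ and a state $\sigma$, the cases $p\le3$ give
\begin{equation}\label{eq:wick}
\E[A(g)\widetilde X(g)]=\Tr(AX),
\qquad
\E[\sigma(g)\widetilde X(g)^2]=\|X\|_2^2+2\Tr(\sigma X^2).
\end{equation}

\subsection{Moments of stabilizer states}\label{app:stab}
On $N$ qubits, let $\Omega=2^{-N}\sum_PP^{\otimes4}$, where $P$ runs over $\{I,P_x,P_y,P_z\}^{\otimes N}$ and $P_x,P_y,P_z$ are the Pauli matrices. This is the $N$th tensor power of $\sum_x(\ket x+\ket{\bar x})\bra x$, where $x\in\{0,1\}^4$ has even weight and $\bar x$ is its complement. Hence $\Omega$ commutes with all permutations, and $\Omega U_\pi=\Omega$ exactly when $\pi$ lies in the Klein four-group. In particular,
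\begin{equation}\label{eq:klein}
\Omega U_{(12)(34)}=\Omega,
\qquad
6\,\Pi_4\Omega\Pi_4=\Omega\sum_{\pi\in S_3}U_\pi.
\end{equation}

We use the moment formula of Ref.~\cite[Theorem~5.3]{GNW}. For a uniform stabilizer state $\ket S$ on $N\ge4$ qubits and $p\le5$, it states that
\begin{equation}
\E[\proj S^{\otimes p}]=\frac{\Theta_p}{2^N\prod_{i=0}^{p-2}(2^N+2^i)},
\end{equation}
where $\Theta_p=p!\,\Pi_p$ for $p\le3$, and
\begin{equation}\label{eq:theta}
\Theta_4=24\,\Pi_4+6\,\Pi_4\Omega\Pi_4,
\qquad
\Theta_5=120\,\Pi_5+150\,\Pi_5(\Omega\otimes I)\Pi_5.
\end{equation}
In that reference, $\Theta_p$ is a sum over stochastic Lagrangian subspaces, with $30$ terms for $p=4$ and $270$ for $p=5$. Besides the permutations, the terms are the $24/4=6$ distinct operators $\Omega U_\pi$ and the $5\cdot5\cdot6=150$ distinct operators $U_\pi(\Omega\otimes I)U_{\pi'}$, respectively. Grouping them gives Eq.~\eqref{eq:theta}.

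For $N\ge k$, define $g_N=2^{N/2}(I\otimes\bra0^{\otimes(N-k)})\ket S\in\mathbb C^d$. This vector is a multiple, possibly zero, of a $k$-qubit stabilizer state. The distribution of $g_Ng_N^\dagger$ is invariant under $\Cl(k)$, which acts transitively on stabilizer states, and $\E\|g_N\|^2=d$. Thus Eq.~\eqref{eq:rescale} holds for $\Cl(k)$ with $g=g_N$, for every $N\ge k$.

Each of the $30$ or $270$ terms above, like each permutation, is a tensor power over qubits of a matrix whose all-zero diagonal entry is one. Therefore the limit $\E_\infty[f(g)]=\lim_{N\to\infty}\E[f(g_N)]$ exists for polynomials $f$ of degree at most five in $gg^\dagger$, and
\begin{equation}\label{eq:limit}
\E_\infty[(gg^\dagger)^{\otimes p}]=\Theta_p\quad\text{on $k$ qubits},\qquad p\le5.
\end{equation}

\subsection{The constant \texorpdfstring{$\kappa$}{kappa}}\label{app:kappa}
Let $t$ be exponential with mean one. For $0<\lambda<1$, put $w_\lambda=1-\lambda+\lambda t$. Jensen's inequality gives $J=J(\lambda)=\E[1/w_\lambda]>1$. Define
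\begin{equation}
K(\lambda)=\frac{\lambda^2J}{J-1},
\qquad
h_\lambda(t)=\frac{\lambda}{J-1}\left(J-\frac1{w_\lambda}\right).
\end{equation}
Using $\E w_\lambda=1$, we find $\E[h_\lambda]=0$ and $\E[w_\lambda h_\lambda]=\lambda$. Consequently,
\begin{equation}\label{eq:h}
\E[h_\lambda]=0,\qquad\E[th_\lambda]=1,\qquad\E[w_\lambda h_\lambda^2]=K(\lambda).
\end{equation}
Any $h$ with $\E h=0$ and $\E[th]=1$ satisfies $\E[w_\lambda hh_\lambda]=K(\lambda)$, so $\E[w_\lambda h^2]\ge K(\lambda)$ by the Cauchy--Schwarz inequality. Thus $K$ is a minimum of affine functions of $\lambda$ and is concave. The choice $h=t-1$ gives $K(\lambda)\le1+2\lambda$. Also, $K(\lambda)\to1$ as $\lambda\to1$, since $J$ diverges.

With $a=(1-\lambda)/\lambda$, we have $J=e^aE_1(a)/\lambda$, where $E_1$ is the exponential integral. At $a=0.42$, its power series gives $e^aE_1(a)=1.019710\ldots$, and hence $K=1.60295\ldots$ and $0<K'(\lambda)<0.002$. It follows that $K$ attains its maximum at an interior point $\lambda_*$, and the tangent-line bound gives $1.6029<\kappa<1.6036$. The only numerical input to the proofs below is $\kappa>3/2$.

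\section{Proofs of key results}
\subsection{Proof of Fact~\ref{fact:product}}\label{app:product}
\begin{proof}
Write $\gamma=\gamma(\mathbb V)$. From $\mathcal F_\sigma(X)=\E_0[X[\phi]\,\phi/\Tr(\sigma\phi)]$ and $\Tr(AY_\sigma(\phi))=(\mathcal F_\sigma^{-1}(A))[\phi]/\sigma[\phi]$, we obtain
\begin{align}
\E_0\bigl[X[\phi]\,Y_\sigma(\phi)\bigr]&=X,\label{eq:dual}\\
\E_0\bigl[\sigma[\phi]\Tr(AY_\sigma(\phi))^2\bigr]&=\Tr(A\mathcal F_\sigma^{-1}(A))\le\gamma\|A\|_2^2.\label{eq:dualvar}
\end{align}
If $f$ is any unbiased estimator of $A$, then $\E_0[\sigma[\phi]f\Tr(AY_\sigma)]=\Tr(A\mathcal F_\sigma^{-1}(A))$. By Cauchy--Schwarz, $\Tr(A\mathcal F_\sigma^{-1}(A))$ is therefore the minimum of $\E_0[\sigma[\phi]f^2]$ over such $f$. Hence $\Phi$ is concave. It is also smooth on the compact set of states $\sigma\ge\eta I/d$, so a maximizer exists. We take the lexicographically first maximizer in fixed real coordinates, which is a measurable choice.

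\emph{Unbiasedness.} The outcomes have joint density $D\Tr(\rho\,\phi_1\otimes\cdots\otimes\phi_m)$ relative to $\E_0^{\otimes m}$. This is linear in $\rho$, so it suffices to treat a product of Hermitian operators $X_1\otimes\cdots\otimes X_m$. We have $\hat o=\Tr(O\bigotimes_iY_{\sigma_i}(\phi_i))$, and $\sigma_i$ depends only on $\phi_1,\dots,\phi_{i-1}$. Integrating over $\phi_m$ replaces $Y_{\sigma_m}$ by $X_m$, by Eq.~\eqref{eq:dual}, whatever the value of $\sigma_m$. Integrating next over $\phi_{m-1},\dots,\phi_1$ gives $\Tr(O\bigotimes_iX_i)$.

\emph{Second moment.} Fix $\phi_1,\dots,\phi_{i-1}$, and put $Q(\phi)=\sum_s\Tr(A_sY_{\sigma_i}(\phi))^2$, so that $\|O_i\|_2^2=Q(\phi_i)$. The derivative of $F_\sigma(X)$ with respect to $\sigma$ in a direction $\Delta$ is $-\E_0[\Delta[\phi]X[\phi]^2/\sigma[\phi]^2]$. Differentiating the inverse therefore gives
\begin{equation}
\frac{\mathrm d}{\mathrm d\theta}\Phi(\sigma_i+\theta\Delta)\Big|_{\theta=0}=\E_0\bigl[\Delta[\phi]\,Q(\phi)\bigr].
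\end{equation}
For any state $\tau$, the direction $\Delta=(1-\eta)\tau+\eta I/d-\sigma_i$ is feasible, so this derivative is nonpositive. Since $Q\ge0$, Eq.~\eqref{eq:dualvar} yields
\begin{equation}
(1-\eta)\,\E_0\bigl[\tau[\phi]Q(\phi)\bigr]\le\E_0\bigl[\sigma_i[\phi]Q(\phi)\bigr]\le\gamma\sum_s\|A_s\|_2^2=\gamma\|O_{i-1}\|_2^2.
\end{equation}
Take $\tau$ to be the reduced state of block $i$ conditioned on the earlier outcomes. Then
\begin{equation}
\E_\rho\bigl[\|O_i\|_2^2\,\big|\,\phi_1,\dots,\phi_{i-1}\bigr]\le\frac{\gamma}{1-\eta}\|O_{i-1}\|_2^2.
\end{equation}
Iterating proves Eq.~\eqref{eq:sequential}, and letting $\eta\to0$ gives $\Gamma(\mathbb V^{\otimes m})\le\gamma^m$.

\emph{Converse.} Let $\|X\|_2=1$, let $\sigma$ be a full-rank state, and let $\hat o$ be any unbiased estimator of $O=X^{\otimes m}$. By linearity and Cauchy--Schwarz,
\begin{equation}
1=\Bigl(\E_0^{\otimes m}\Bigl[\hat o\prod_iX[\phi_i]\Bigr]\Bigr)^2\le\E_{\sigma^{\otimes m}}[\hat o^2]\,F_\sigma(X)^m.
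\end{equation}
Taking the supremum over $\sigma$ and $X$ gives $\Gamma(\mathbb V^{\otimes m})\ge\gamma^m$.
\end{proof}

\subsection{Upper bound for Haar-random blocks}\label{app:haar}
\begin{proof}
Work in an eigenbasis of $\sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)>0$, and use Eq.~\eqref{eq:rescale} with Gaussian $g$. Put $t_a=|g_a|^2$ and $w=\sum_a\lambda_at_a$. Averaging over the phases gives
\begin{equation}\label{eq:split}
F_\sigma(X)=\E\!\left[\frac{(\sum_aX_{aa}t_a)^2}{w}\right]+\sum_{a\ne b}|X_{ab}|^2\,\E\!\left[\frac{t_at_b}{w}\right].
\end{equation}

For $a\ne b$, let $s=t_a+t_b$ and $u=t_a/s$. The variable $u$ is uniform on $[0,1]$ and independent of $s$, and $\E s=2$. Hence $\E[t_at_b/s]=1/3$. Moreover, $\E[t_c\,u(1-u)]=1/6$ for every index $c$, including $c=a,b$. Thus $\E[wt_at_b/s^2]=1/6$. The inequality $1/w\ge4/s-4w/s^2$ now gives
\begin{equation}\label{eq:offdiag}
\E[t_at_b/w]\ge\frac43-\frac23=\frac23>\frac1\kappa.
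\end{equation}

For the first term of Eq.~\eqref{eq:split}, use the test function $h=\sum_aX_{aa}h_{\lambda_a}(t_a)$. For $a\ne b$ and any $c$, we have $\E[t_ch_{\lambda_a}(t_a)h_{\lambda_b}(t_b)]=0$, because at least one of the two centered factors is independent of the rest. Eq.~\eqref{eq:h} therefore gives
\begin{equation}
\E\Bigl[h\sum_aX_{aa}t_a\Bigr]=\sum_aX_{aa}^2,
\qquad
\E[wh^2]=\sum_aX_{aa}^2K(\lambda_a)\le\kappa\sum_aX_{aa}^2.
\end{equation}
By Cauchy--Schwarz, the first term is at least $\sum_aX_{aa}^2/\kappa$. Together with Eq.~\eqref{eq:offdiag}, this proves $\gamma(\Haar(k))\le\kappa$.
\end{proof}

\subsection{Tightness for Haar-random blocks}\label{app:spike}
\begin{proof}
Let $\lambda=\lambda_*$, $J=J(\lambda)$, and $C=1/(J-1)$. Define $c=\E[t/w_\lambda]/J>0$. Then $1-\lambda+\lambda c=1/J<1$, so $c<1$. With $\tau=(I-\proj0)/(d-1)$, set
\begin{equation}\label{eq:spike}
\sigma_*=\lambda\proj0+(1-\lambda)\tau,\qquad X_*=\proj0-c\,\tau.
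\end{equation}
For Gaussian $g$, put $t=|\langle0|g\rangle|^2$ and $s=\tau(g)$. These are independent, with $\E s=1$ and $\Var(s)=1/(d-1)$. Writing $w=\sigma_*(g)$, we have $X_*(g)=(w-s/J)/\lambda$, and so
\begin{equation}
F_{\sigma_*}(X_*)=\lambda^{-2}\bigl(1-2/J+\E[s^2/w]/J^2\bigr).
\end{equation}
For $A=\lambda t$ and $B=1-\lambda$, we have the identity
\begin{equation}
\frac{s^2}{A+Bs}=\frac1{A+B}+\frac{(2A+B)(s-1)}{(A+B)^2}+\frac{A^2(s-1)^2}{(A+B)^2(A+Bs)}.
\end{equation}
The middle term has mean zero, and the last is at most $(s-1)^2/(A+B)$. Hence $\E[s^2/w]\le J(1+1/(d-1))$, and
\begin{equation}\label{eq:spikeF}
F_{\sigma_*}(X_*)\le\frac1\kappa+\frac1{\lambda^2J(d-1)}=\frac1\kappa\left(1+\frac C{d-1}\right)=\frac1{\kappa_k}.
\end{equation}
Since $\|X_*\|_2\ge1$, we obtain $\gamma(\Haar(k))\ge\kappa_k$.
\end{proof}

\subsection{Haar-random single-qubit measurements}\label{app:qubit}
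\begin{proof}
By Eqs.~\eqref{eq:split} and~\eqref{eq:offdiag}, it suffices to consider $\sigma=(I+rP_z)/2$ with $0\le r<1$ and $X=(aI+bP_z)/2$. The variable $z=\Tr(P_z\phi)$ is uniform on $[-1,1]$. With $v=b-ar$,
\begin{equation}
F_\sigma(X)=\E\!\left[\frac{(a+bz)^2}{1+rz}\right]=a^2+Hv^2,
\qquad
H=\sum_{i\ge0}\frac{r^{2i}}{2i+3}.
\end{equation}
Since $3/(2i+3)\ge2^{-i}$, we have $3H\ge1/(1-r^2/2)$. By Cauchy--Schwarz,
\begin{equation}
b^2=(ar+v)^2\le\left(\frac{r^2}2+\frac1{3H}\right)(2a^2+3Hv^2)\le2a^2+3Hv^2.
\end{equation}
Thus $\|X\|_2^2=(a^2+b^2)/2\le\frac32F_\sigma(X)$, with equality at $r=a=0$.
\end{proof}

\subsection{Upper bound for Clifford blocks}\label{app:clifford}
\begin{proof}
Let $\sigma>0$ have eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$, and let $\psi=\proj\psi$ project onto a leading eigenvector. Put $t=\psi(g)$ and $q=t^2-4t+2$. The moments of $\E_\infty$ up to order three are Gaussian. Hence Eq.~\eqref{eq:wick} holds for $\E_\infty$, and for every Hermitian $A$,
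\begin{equation}\label{eq:null}
\E_\infty[A(g)q]=\bigl(2\Tr A+4\Tr(A\psi)\bigr)-4\bigl(\Tr A+\Tr(A\psi)\bigr)+2\Tr A=0.
\end{equation}
We will find $\xi\in\mathbb R$ such that $h=\widetilde X(g)-\xi q$ satisfies
\begin{equation}\label{eq:goal}
\E_\infty[\sigma(g)h^2]\le\tfrac52\|X\|_2^2.
\end{equation}
This suffices. Indeed, $\E_\infty[X(g)h]=\|X\|_2^2$, and $X(g)^2/\sigma(g)\ge\frac45X(g)h-\frac4{25}\sigma(g)h^2$ holds pointwise. Averaging over $g_N$ and letting $N\to\infty$ gives $F_\sigma(X)\ge\frac25\|X\|_2^2$.

Set $x=\Tr(X\psi)$ and $y=\|X-x\psi\|_2$, so that $\|X\|_2^2=x^2+y^2$. In the eigenbasis of $\sigma$,
\begin{equation}\label{eq:linear}
\E_\infty[\sigma(g)\widetilde X(g)^2]=\sum_{a,b}(1+\lambda_a+\lambda_b)|X_{ab}|^2\le(1+2\lambda)x^2+2y^2.
\end{equation}
If $\lambda\le3/4$, we take $\xi=0$. Assume from now on that $\lambda>3/4$.

\emph{Fourth moments.} For a Pauli string $P$, write $A_P=\Tr(AP)$ and $s_P=\bra\psi P\sigma P\ket\psi$. Then $\lambda\psi_P^2\le s_P\le\lambda$. Taking the trace of the first identity in Eq.~\eqref{eq:klein} against $A\otimes\psi^{\otimes3}$ gives
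\begin{equation}\label{eq:mu}
\mu(A):=\frac1d\sum_PA_P\psi_P^3=\frac1d\sum_P\bra\psi PAP\ket\psi\,\psi_P^2.
\end{equation}
Put $\mu=\mu(\sigma)$ and $M=\mu(\psi)=d^{-1}\sum_P\psi_P^4$. Since $d^{-1}\sum_P\psi_P^2=1$, we have $0\le\lambda M\le\mu\le1$.

By the second identity in Eq.~\eqref{eq:klein}, the non-Gaussian part of $\E_\infty[\sigma(g)t^2X(g)]$ is
\begin{equation}\label{eq:L}
\frac1d\sum_PX_P\sum_{\pi\in S_3}\Tr\bigl[U_\pi(P\sigma\otimes P\psi\otimes P\psi)\bigr]=6\Tr(LX),
\end{equation}
where $L$ is the Hermitian operator with $L_P=\frac13\sigma_P\psi_P^2+\frac23s_P\psi_P$. Here, the two permutations that fix the first factor each contribute $\sigma_P\psi_P^2$, and the other four each contribute $s_P\psi_P$. Eq.~\eqref{eq:mu} gives $\Tr(L\psi)=\mu$. The triangle inequality, with $|\sigma_P|\le1$ and $s_P^2\le\lambda s_P$, gives
\begin{equation}
\|L\|_2\le\frac13\sqrt M+\frac23\sqrt{\lambda\mu}\le\frac{1+2\lambda}{3\sqrt\lambda}\sqrt\mu\le\sqrt\mu,
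\end{equation}
where the last step holds for $1/4\le\lambda\le1$. Therefore $\|L-\mu\psi\|_2^2\le\mu(1-\mu)$.

Let $v=\E_\infty[\sigma(g)\widetilde X(g)q]$, which equals $\E_\infty[\sigma(g)X(g)q]$ by Eq.~\eqref{eq:null}. For exponential $t$, we have $\E q=\E[tq]=0$ and $\E[t^2q]=4$. The Gaussian part of $v$ is therefore $4\lambda x$. Adding Eq.~\eqref{eq:L} gives $v=4\lambda x+6\Tr(LX)$, and hence
\begin{equation}\label{eq:v}
(4\lambda+6\mu)|x|\le|v|+6\sqrt{\mu(1-\mu)}\,y.
\end{equation}

\emph{Fifth moments.} Let $Q=\E_\infty[\sigma(g)q^2]$, where $q^2=t^4-8t^3+20t^2-16t+4$. For exponential $t$, we have $\E[q^2]=4$ and $\E[tq^2]=20$, so the Gaussian part of $Q$ is $4+16\lambda$. By Eq.~\eqref{eq:L}, the non-Gaussian part of $\E_\infty[\sigma(g)t^3]$ is $6\mu$. That of $\E_\infty[\sigma(g)t^4]$ is
\begin{equation}\label{eq:fifth}
150\Tr\bigl[\Pi_5(\Omega\otimes I)\Pi_5(\sigma\otimes\psi^{\otimes4})\bigr],
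\end{equation}
which we evaluate on each eigenvector of $\sigma$. The eigenvector $\ket\psi$ gives $150M$. For an eigenvector $\ket\chi\perp\ket\psi$, write $\Pi_5\ket\chi\ket\psi^{\otimes4}=\frac15\sum_{a=1}^5\ket{e_a}$, where $\ket{e_a}$ has $\ket\chi$ in position $a$ and $\ket\psi$ elsewhere. The matrix element $\bra{e_a}\Omega\otimes I\ket{e_b}$ equals $\mu(\chi)$ when $a,b\le4$, by the two expressions in Eq.~\eqref{eq:mu}. It equals $M$ when $a=b=5$, and it vanishes otherwise. Thus $\ket\chi$ gives $6(16\mu(\chi)+M)$, and Eq.~\eqref{eq:fifth} equals
\begin{equation}
150\lambda M+96(\mu-\lambda M)+6(1-\lambda)M=96\mu+(6+48\lambda)M.
\end{equation}
Collecting the terms and using $\lambda M\le\mu$, we obtain
\begin{equation}\label{eq:Q}
Q=4+16\lambda+48\mu+(6+48\lambda)M\le(20+102\mu)/\lambda.
\end{equation}

\emph{Conclusion.} The polynomial
\[
2(4+6\mu)^2-\bigl(20+102\mu+72\mu(1-\mu)\bigr)=144\mu^2-78\mu+12
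\]
has negative discriminant and is thus positive. With Eq.~\eqref{eq:Q}, this gives
\begin{equation}
Q+72\mu(1-\mu)\le\frac2\lambda(4+6\mu)^2\le\frac2{\lambda^3}(4\lambda+6\mu)^2.
\end{equation}
Applying Cauchy--Schwarz to Eq.~\eqref{eq:v} gives
\begin{equation}
(4\lambda+6\mu)^2x^2\le\bigl(Q+72\mu(1-\mu)\bigr)\left(\frac{v^2}Q+\frac{y^2}2\right).
\end{equation}
Combining the last two inequalities,
\begin{equation}
\frac{v^2}Q+\frac{y^2}2\ge\frac{\lambda^3}2x^2\ge\left(2\lambda-\frac32\right)x^2,
\end{equation}
since $\lambda^3-4\lambda+3=(1-\lambda)(3-\lambda-\lambda^2)\ge0$. Choosing $\xi=v/Q$ and using Eq.~\eqref{eq:linear}, we conclude that
\begin{equation}
\E_\infty[\sigma(g)h^2]\le(1+2\lambda)x^2+2y^2-\frac{v^2}Q\le\frac52(x^2+y^2).
\end{equation}
This is Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Lower bound for Clifford blocks}
\begin{proof}
For $k=1$, let $A=(P_x+P_y+P_z)/\sqrt3$, $\sigma=(I+A)/2$, and $X=\sigma+A/\sqrt2$. The variable $z=\Tr(A\phi)$ takes the values $\pm1/\sqrt3$ with equal probability. Hence
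\begin{equation}
F_\sigma(X)=\E\!\left[\frac{(1+z+\sqrt2z)^2}{1+z}\right]=1+2\,\E\!\left[\frac{z^2}{1+z}\right]=2,
\qquad
\|X\|_2^2=2+\sqrt2.
\end{equation}
For larger $k$, tensor both $\sigma$ and $X$ with $\proj0^{\otimes(k-1)}$. The norm is unchanged. So is $F_\sigma(X)$, by the restriction argument in Appendix~\ref{app:stab}, applied from $k$ qubits to one qubit. Therefore $\gamma(\Cl(k))\ge1+1/\sqrt2$.
\end{proof}

\subsection{Clifford blocks followed by a small Haar-random gate}\label{app:doped}
\begin{proof}
Let $r=2^j$. For a maximally mixed input, the measured vector of $\Cl_j(k)$ is distributed as $Wu$. Here, $u$ is a uniform unit vector in $\mathbb C^r$, and $W=U^\dagger(I_r\otimes\ket0^{\otimes(k-j)})$ for an independent $U\sim\Cl(k)$. Let $G_0$ be an independent $d\times r$ standard complex Gaussian matrix, and set
\begin{equation}
\Sigma=G_0^\dagger G_0,\qquad G=W\Sigma^{1/2},\qquad g=Gu.
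\end{equation}
The vector $\Sigma^{1/2}u$ is independent of $W$, has a unitarily invariant distribution, and has mean squared norm $d$. Thus Eq.~\eqref{eq:rescale} applies. Conditioning on $G$ and using $\gamma(\Haar(j))\le\kappa$, we obtain
\begin{equation}\label{eq:compress}
F_\sigma(X)\ge\frac1{\kappa r}\,\E\!\left[\frac{\|G^\dagger XG\|_2^2}{\Tr(G^\dagger\sigma G)}\right].
\end{equation}

If $U$ were Haar-random, the polar decomposition would show that $G$ is distributed as $G_0$. Since $\Cl(k)$ is a $3$-design, we may treat the columns $g_1,\dots,g_r$ of $G$ as independent Gaussian vectors in the following expectations. Put $H=G^\dagger XG-\Tr(X)I_r$. Eq.~\eqref{eq:wick} gives
\begin{equation}
\E\Tr(G^\dagger XGH)=r^2\|X\|_2^2,
\qquad
\E\bigl[\sigma(g_c)|H_{ab}|^2\bigr]=\|X\|_2^2+(\delta_{ac}+\delta_{bc})\Tr(\sigma X^2).
\end{equation}
Summing over $a,b,c$ yields $\E[\Tr(G^\dagger\sigma G)\|H\|_2^2]\le r^2(r+2)\|X\|_2^2$. By Cauchy--Schwarz, the expectation in Eq.~\eqref{eq:compress} is at least $r^2\|X\|_2^2/(r+2)$. Hence $\gamma(\Cl_j(k))\le\kappa(1+2/r)$, which completes the proof of Fact~\ref{fact:constants}.
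\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
In this proof, $F_\sigma(X)=D\,\E[\Tr(X\phi)^2/\Tr(\sigma\phi)]$, where $\phi$ is a product of $m$ independent Haar-random block states.

\emph{The family of states.} Let $\ket0,\ket1$ be orthonormal vectors in one block, and put $r=m-\ell\ge1$. With $\sigma_*$ and $X_*$ from Eq.~\eqref{eq:spike}, define
\begin{align}
\sigma&=\sigma_*^{\otimes\ell}\otimes\left(\frac{\proj0+\proj1}2\right)^{\otimes r},\\
X&=X_*^{\otimes\ell}\otimes\bigl((\ket0\bra1)^{\otimes r}+(\ket1\bra0)^{\otimes r}\bigr),\\
\ket\Psi&=\ket0^{\otimes\ell}\otimes\bigl(\ket0^{\otimes r}+\ket1^{\otimes r}\bigr)/\sqrt2.
\end{align}
Then $\Tr X=0$, $\bra\Psi X\ket\Psi=1$, and $\|X\|_1=2(1+c)^\ell\le2^{\ell+1}$. We evaluate $F_\sigma(X)$ with an independent Gaussian vector in each block. On the last $r$ blocks, the phase average gives $2\,(\E[2t_0t_1/(t_0+t_1)])^r=2(2/3)^r$. Together with Eq.~\eqref{eq:spikeF}, this gives $F_\sigma(X)\le2/B_\ell$.

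For $|\theta|\le2^{-\ell}/4$, the operator
\begin{equation}
\rho_\theta=\frac\sigma2+\frac{|X|}{2\|X\|_1}+\theta X
\end{equation}
is a state, and its fidelity with $\Psi$ is $\bra\Psi\rho_0\ket\Psi+\theta$. Since $\rho_0\ge\sigma/2$, we have $F_{\rho_0}(X)\le4/B_\ell$.

\emph{Reduction to Haar-random blocks.} We use the standard averaging over local unitaries. Let $\{E_{s,i,x}\}_x$ be the POVM on copy $i$ for seed $s$. For $V=V_1\otimes\cdots\otimes V_m$, the Fisher information of all the data for the family $V\rho_\theta V^\dagger$ at $\theta=0$ is
\begin{equation}
\mathcal I_V=\E_s\sum_{i=1}^T\sum_x\frac{\Tr(E_{s,i,x}VXV^\dagger)^2}{\Tr(E_{s,i,x}V\rho_0V^\dagger)}.
\end{equation}
Decompose each effect into a nonnegative combination of product pure states. By Cauchy--Schwarz, this refinement cannot decrease $\mathcal I_V$. The weights in each refined POVM sum to $D$. If the $V_i$ are independent and Haar-random, they map every product pure state to a product of independent Haar-random states. Hence $\E_V\mathcal I_V\le TF_{\rho_0}(X)$. Fix a $V$ with $\mathcal I_V\le4T/B_\ell$, and take the target $V\ket\Psi$.

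\emph{Part (a).} Since $\pm X\le2\|X\|_1\rho_0$, the likelihood ratio of the data relative to $\theta=0$ is a polynomial in $\theta$ with bounded coefficients. The Cram\'er--Rao inequality therefore applies. It shows that the variance at $\theta=0$ is at least $1/\mathcal I_V\ge B_\ell/(4T)$.

\emph{Part (b).} Take $\theta=3\epsilon\le2^{-\ell}/4$. The fidelities at $0$ and $\theta$ differ by more than $2\epsilon$, so the two data distributions have total variation distance at least $1/3$. By Pinsker's inequality, the relative entropy of the distribution at $\theta$ with respect to that at $0$ is at least $2/9$. Conditioned on the seed, relative entropy is additive over copies, and each term is bounded by the corresponding $\chi^2$ divergence. The total is therefore at most $\theta^2\mathcal I_V\le36\epsilon^2T/B_\ell$. This gives $T\ge B_\ell/(162\epsilon^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:purity}}\label{app:purity}
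\begin{proof}
Assume $k2^k\ge n/\alpha$. The implied constants below depend only on $\alpha$. For independent standard snapshots, Ref.~\cite[Appendix~B]{ChoKim} proves
\begin{equation}\label{eq:inputs}
\E\Tr(A\hat\rho)^2\le3^m\|A\|_2^2,\qquad
\E\Tr(\hat\rho_1\hat\rho_2)^2\le e^{4\alpha}D^2,\qquad
\|\E\hat\rho^2\|_\infty\le(2d-1)^m
\end{equation}
for all states and all Hermitian $A$. These expectations involve at most three moments of each block unitary, so the bounds hold for all our ensembles. Also, $\|\hat\rho\|_\infty=D$.

Use three independent batches of $T\ge2$ records. Let $\tilde\rho$ be the mean snapshot of the first batch, let $\bar\rho$ be the state closest to $\tilde\rho$ in $\|\cdot\|_2$, and put $\Delta=\rho-\bar\rho$. Projection onto a convex set gives $\|\Delta\|_2^2\le\Tr((\rho-\tilde\rho)\Delta)\le2\|\rho-\tilde\rho\|_\infty$. The matrix Bernstein inequality~\cite[Theorem~6.1.1]{Tropp} bounds the expected operator norm of a mean of $T$ independent centered Hermitian $D\times D$ matrices $Z$ by $\sqrt{2v\ln(2D)/T}+R\ln(2D)/(3T)$, provided that $\|\E Z^2\|_\infty\le v$ and $\|Z\|_\infty\le R$. With $v=2^mD$ and $R=D+1$, we obtain
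\begin{equation}\label{eq:pilot}
3^m\,\E\|\Delta\|_2^2=\mathcal O\!\left(\sqrt{\frac{18^mnD}T}+\frac{3^mnD}T\right)=\mathcal O\!\left(1+\frac{D^2}T\right).
\end{equation}
Here we used $18^mn=\mathcal O(D)$. This holds for $k\ge5$ because $18^{1/5}<2$, and for $k\le4$ because then $n\le64\alpha$.

On the second batch, let $\bar o$ be the mean of the estimator in Theorem~\ref{thm:upper} for $O=\bar\rho$. With the snapshots $\hat\rho_i$ of the third batch, define
\begin{equation}
S=\binom T2^{-1}\sum_{i<i'}\Tr\bigl[(\hat\rho_i-\bar\rho)(\hat\rho_{i'}-\bar\rho)\bigr],
\qquad
\hat p_2=S+2\bar o-\|\bar\rho\|_2^2.
\end{equation}
Writing $Z_i=\hat\rho_i-\rho$, we have
\begin{equation}
S=\|\Delta\|_2^2+\frac2T\sum_i\Tr(\Delta Z_i)+\binom T2^{-1}\sum_{i<i'}\Tr(Z_iZ_{i'}).
\end{equation}
Conditioned on $\bar\rho$, all terms in the two sums are centered and mutually uncorrelated. The same decomposition with $\bar\rho=0$ shows that $\E\Tr(Z_1Z_2)^2\le\E\Tr(\hat\rho_1\hat\rho_2)^2$. Moreover,
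\begin{equation}
\E[\hat p_2\mid\bar\rho]=\|\Delta\|_2^2+2\Tr(\rho\bar\rho)-\|\bar\rho\|_2^2=\Tr(\rho^2).
\end{equation}
Using $\|\bar\rho\|_2\le1$ together with Eqs.~\eqref{eq:main}, \eqref{eq:inputs}, and~\eqref{eq:pilot}, we conclude that
\begin{equation}
\Var(\hat p_2)\le\frac{8\beta^m}T+\frac{4\cdot3^m\,\E\|\Delta\|_2^2}T+\frac{2e^{4\alpha}D^2}{T(T-1)}
=\mathcal O\!\left(\frac{\beta^m}T+\frac{D^2}{T^2}\right).
\end{equation}
Chebyshev's inequality gives the stated number of records.
\end{proof}

\end{document}
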